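\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{note}{Note}
\numberwithin{equation}{section}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\Pow}{\mathrm{Pow}}

\begin{document}
\title{\bf The Limits of Monotone False Discovery Rate Control in Multi-Way Classified Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized grouped Benjamini--Hochberg procedure of Nandi and Sarkar combines several hierarchical classifications by averaging their reciprocal weights. We ask whether anything better than averaging is available to a procedure that controls the False Discovery Rate (FDR) under independence and is monotone, meaning that lowering a p-value never removes a discovery. For large balanced layouts with any pattern of nesting and crossing, we determine exactly which efficiencies, relative to the oracles of the individual classifications, can be attained together. They are those of weighted averages of hierarchies: nested classifications cost nothing, while the efficiencies of mutually crossed ones sum to at most one. A data-adaptive procedure with finite-sample FDR control attains the whole region. In a two-way layout, lying on the boundary of this region forces the averaging formula on general sparse signal patterns as well. A finite-sample power bound shows that no monotone procedure can exploit an interaction between classifications. For a Gaussian submatrix, this gives a sharp signal strength threshold strictly above that of unrestricted procedures.
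\end{abstract}

\section{Introduction}

Neuro-imaging and imaging genetics produce hypotheses that carry several labels at once. Some labels are nested, as electrodes are within brain regions. Others are crossed, as genetic variants are with voxels. \citet{NS} designed a weighted Benjamini--Hochberg (BH) procedure for such data, the Generalized Grouped BH (Gen-GBH). It computes a weight along each of $S$ hierarchies and takes the arithmetic mean of the $S$ reciprocal weights.

The mean is convenient, because it preserves the linear constraint on the weights that gives control of the False Discovery Rate (FDR). It also looks wasteful, for two reasons. If only one classification is informative, its effect is divided by $S$. And if the signals lie where a few rows meet a few columns, their local density is described by the product of the row and column effects, which can exceed the mean by orders of magnitude. One would expect a better procedure to single out the informative classification in the first case and to multiply the effects in the second.

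In this article we ask whether that can be done by a \emph{monotone} procedure, one for which stronger evidence against some hypotheses never cancels a discovery. BH is monotone. So is every weighted BH procedure whose estimated weights are non-decreasing in the p-values, which is the class in which \citet{NS} work. We show that neither improvement is possible for any monotone procedure, whatever its form. The architecture of the Gen-GBH, an average over hierarchies, describes exactly the efficiencies that such procedures can attain.

Section 2 reviews related work and sets up the problem. Section 3 constructs a monotone procedure and gives the matching limits, moving from hierarchical to simultaneous to generalized classifications. Section 4 works out a Gaussian example, and Section 5 concludes. Proofs are in the Appendix.

\section{Existing research and our contributions}

\subsection{Group structures and monotonicity in multiple testing}

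\citet{Hu} introduced the one-way Grouped BH (GBH), which applies the procedure of \citet{BH} with weights built from the odds of a signal in each group. \citet{NSC} averaged row and column versions of these weights, and \citet{NS} extended the average to several hierarchies. \citet{BN} combined non-decreasing data-adaptive weights with filtering. \citet{Durand} proved asymptotic optimality among weighted step-up procedures for one fixed partition. The methods of \citet{LF}, \citet{LB} and \citet{IH} can fit flexible models, including interactions, and do not require monotonicity. The p-filter \citep{pfilter} also handles several partitions, with the different aim of controlling an error rate for each.

Monotonicity is a standard restriction in optimality theory for the family-wise error rate \citep{LRS,HKR}. For the FDR, \citet{IWR} confine their improvements of adaptive BH procedures to those built from monotone compound e-values, and discuss admissibility under a monotonicity restriction. These works do not concern classified hypotheses. We know of no earlier result on what monotonicity costs when several classifications are available.

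\subsection{Our contribution}

We measure a procedure, for each classification, by the fraction of the oracle GBH rejection threshold that it attains when that classification is the informative one. The main results are the following.
\begin{itemize}
\item The vectors of efficiencies attainable by monotone procedures form an explicit polytope. Without monotonicity, all efficiencies can equal one (Theorem \ref{t:region}).
\item In a two-way layout, row and column efficiencies that sum to one determine the best possible threshold on general sparse patterns. It is the corresponding weighted mean of the row and column thresholds (Theorem \ref{t:mean}).
\item In every balanced layout, and in finite samples, the power of a monotone procedure is bounded in terms of the \emph{sum} of the marginal signal proportions (Theorem \ref{t:sum}). This yields a sharp phase transition (Theorem \ref{t:gauss}).
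\end{itemize}

\subsection{Appraisal in relation to other methods}

Our impossibility proofs add signals to a configuration until the discoveries that monotonicity preserves violate FDR control. The idea that apparently helpful changes can move a statistical threshold comes from semirandom graph models \citep{FK,MPW}. Copying the pattern of one row into other rows resembles Zykov's symmetrization in extremal graph theory. Configurations with non-null p-values equal to zero are a standard tool in FDR theory \citep{FDR09}. Our procedure lets early discoveries pay for later ones, as do two-stage procedures \citep{BKY} and alpha-investing \citep{FS}. Its new element is the rule that divides the payment among the levels of a hierarchy.

The procedure serves to show that the limits are attained. Its first stage has conservative constants, and we do not claim that it outperforms existing methods at moderate sample sizes.

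\subsection{Preliminaries}

\subsubsection{Layouts}
We use the poset block structures of experimental design \citep{Bailey}. Let $\cF$ be a finite partially ordered set of factors, where $f'\prec f$ means that $f$ is nested in $f'$. The hypotheses are indexed by
\[
I=\prod_{f\in\cF}\{1,\ldots,m_f\},\qquad N=|I|.
\]
A \emph{classification} is a proper subset $T$ of $\cF$ that is closed downward: $f\in T$ and $f'\prec f$ imply $f'\in T$. It partitions $I$ into the $T$-groups
\[
G_T(i)=\{j\in I: j_f=i_f\text{ for all }f\in T\},\qquad\text{of size}\quad n_T=\prod_{f\notin T}m_f .
\]
Let $\cT$ be the set of classifications. It includes $\emptyset$, whose only group is $I$. Two classifications are \emph{nested} if one contains the other, and \emph{crossed} otherwise. A \emph{hierarchy} is a set of pairwise nested classifications, and an \emph{antichain} is a set of pairwise crossed ones. In the two-way layout, $\cF=\{1,2\}$ has no nesting, and $\{1\}$ and $\{2\}$ classify by rows and by columns.

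Let $\Gamma$ be the group of permutations of $I$ that map $T$-groups to $T$-groups for every $T$. It contains all relabellings of the individual factors. In asymptotic statements, $\cF$ is fixed, $N\to\infty$, and $m=\min_f m_f\ge N^{\delta}$ for some fixed $\delta>0$. A procedure then means a sequence of procedures.

\subsubsection{Procedures and power}
Fix $\alpha\in(0,1/2)$, and write
\[
\omega(\theta)=\frac{\theta}{1-\theta},\qquad b=\omega(\alpha).
\]
We call false null hypotheses \emph{signals}. The false discovery proportion (FDP) is the fraction of true nulls among the rejections, with $0/0=0$. The FDR is its expectation.

\begin{assump}\label{a:ind}
The p-values $P_i$, $i\in I$, are independent, and the null p-values are uniform on $(0,1)$.
\end{assump}

\begin{defn}
A procedure with rejection set $\cR(\mathbf P)$ is \emph{valid} if its FDR is at most $\alpha$ whenever Assumption \ref{a:ind} holds. It is \emph{monotone} if $\mathbf P'\le\mathbf P$ coordinatewise implies $\cR(\mathbf P')\supseteq\cR(\mathbf P)$. It may use an independent auxiliary random variable, in which case monotonicity is required for each value of that variable.
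\end{defn}

Consider a signal set $H$ with p-value distribution functions $F_j$, $j\in H$. For $i\in H$, let $\Pow_i$ be the probability that $\sigma i$ is rejected after the whole configuration is moved by a uniformly random $\sigma\in\Gamma$. For a procedure that treats labels symmetrically, this is the ordinary power at $i$. For other procedures, the averaging prevents a lucky guess of where the signals are.

\subsubsection{Efficiency}
Suppose that there are $K$ signals and that the oracle one-way GBH makes $R$ rejections. In a group with signal proportion $\theta$, it rejects the p-values up to $\alpha(R/K)\,\omega(\theta)$. When it finds all the signals and its FDP is $\alpha$, we have $R/K=1/(1-\alpha)$, and this threshold is $b\,\omega(\theta)$. We take this as the benchmark.

\begin{defn}\label{d:eff}
A \emph{$T$-scenario} is specified by a number $\theta$ and a distribution function $F$, both depending on $N$, with
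\[
(\log N)^2/n_T\le\theta\le1/2,\qquad F(\theta/\log N)\to1 .
\]
An index $i$ is drawn uniformly from $I$. Each other member of $G_T(i)$ is independently a signal with probability $\theta$, with p-value distribution $F$. All remaining hypotheses other than $i$ are null. A procedure has \emph{efficiency at least $e$ at $T$} if, in every $T$-scenario and for every constant $0<x<eb$, it rejects $i$ with probability tending to one when $P_i=\min\{1,x\,\omega(\theta)\}$.
\end{defn}

Thus the other signals are strong enough to reveal the group, and efficiency measures how much of the oracle's threshold is passed on to one more member. The procedure is not told $T$, $i$, $\theta$ or $F$. We also need the following theorem.

\begin{result}[\citealp{Dilworth}]\label{r:dil}
A finite partially ordered set with no antichain of more than $w$ elements can be partitioned into at most $w$ chains.
\end{result}

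\section{Proposed methodology and its optimality}

\subsection{Hierarchical Classification}

The procedure first finds a set of very reliable discoveries, called seeds. Each seed then earns one unit of credit, which is spent on the thresholds of the other hypotheses.

Let $\cG$ be any family of $M$ groups, possibly overlapping, in which each hypothesis belongs to at most $d$ groups. Fix $\gamma\in(0,\alpha)$. Apply BH at level $\gamma/(8d)$ within each group, and keep the resulting list only if it has at least
\[
r_0=\lceil(4d/\gamma)\log(2MN/\gamma)\rceil
\]
members. The set $Z$ of \emph{seeds} is the union of the lists kept.

\begin{defn}
An \emph{allocation} assigns to each $Z\subseteq I$ numbers $a_i(Z)\ge0$, $i\notin Z$, with $\sum_{i\notin Z}a_i(Z)\le|Z|$. It is \emph{increasing} if $a_i(Z)\le a_i(Z')$ whenever $Z\subseteq Z'$ and $i\notin Z'$. The corresponding \emph{seeded procedure} rejects
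\[
Z\cup\{i\notin Z: P_i\le\omega(\alpha-\gamma)\,a_i(Z)\}.
\]
\end{defn}

\begin{thm}\label{t:valid}
Every seeded procedure is valid. It is monotone if its allocation is increasing.
\end{thm}

Now let $\cC$ be a hierarchy. Dividing the credit equally among its levels would lose a factor equal to their number. Instead, each group passes a small amount of credit to its parent and retains the rest. Fix an integer $\kappa\ge1$. Working upward from the finest level, define the credit $r_G$ received and the credit $u_G$ retained by each group $G$:
\begin{equation}\label{e:credit}
r_G=\begin{cases}|Z\cap G|&\text{at the finest level},\\[2pt]
\sum_{G'\text{ child of }G}\min(r_{G'},\kappa)&\text{at the other levels},\end{cases}
\qquad u_G=(r_G-\kappa)_+ .
\end{equation}
Each group shares what it retains among its members that are not seeds:
\begin{equation}\label{e:alloc}
a_i^{\cC}(Z)=\sum_{T\in\cC}\frac{u_{G_T(i)}}{|G_T(i)\setminus Z|}.
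\end{equation}

\begin{lemma}\label{l:hier}
(a) Formula \eqref{e:alloc} defines an increasing allocation.

(b) Let $T\in\cC$, and let $Y$ contain each member of $G_T(i)\setminus\{i\}$ independently with probability $\theta\le1/2$. If $\kappa\to\infty$ and $\kappa=o(\theta n_T)$, then $a_i^{\cC}(Y)\ge(1-o_P(1))\,\omega(\theta)$.
\end{lemma}

So one rule recovers the full odds $\omega(\theta)$, whichever level of the hierarchy is informative.

\subsection{Simultaneous Multi-Way Classification}

To combine several hierarchies we average, following \citet{NS}.

\begin{defn}[Seeded Gen-GBH]
Given hierarchies $\cC_s$ and shares $c_s\ge0$ with $\sum_sc_s\le1$, the Seeded Gen-GBH is the seeded procedure with allocation $\sum_sc_sa^{\cC_s}$. We take $\cG$ to be all groups of all classifications, $d=|\cT|$, $\gamma=\alpha/\sqrt{\log N}$ and $\kappa=\lceil\log N\rceil$.
\end{defn}

By Theorem \ref{t:valid} and Lemma \ref{l:hier}, it is valid and monotone for every $N\ge3$.

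Consider the two-way layout. Theorem \ref{t:region} below shows that the row and column efficiencies of a valid monotone procedure satisfy $e_1+e_2\le1$, and that equality is attainable. These efficiencies refer only to signals confined to one row or one column. They appear to leave a procedure free to do better on patterns involving both. The next theorem shows that they do not.

\begin{thm}\label{t:mean}
In the two-way layout, fix $e_1,e_2>0$ with $e_1+e_2=1$. Consider any sequence of signal sets $H$ and indices $i\in H$ with $F_i$ concave. Let $\rho_1$ and $\rho_2$ be the signal proportions in the row and the column of $i$. Suppose that this row and this column each contain at least $2(\log N)^2$ other signals, that $\rho_1,\rho_2\to0$, and that $|H|/N=o(\rho_1+\rho_2)$. Put
\[
t^*=b\,(e_1\rho_1+e_2\rho_2).
\]
(a) Every valid monotone procedure with efficiency at least $e_1$ for rows and at least $e_2$ for columns satisfies
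\[
\Pow_i\le\alpha+(1-\alpha)F_i(t^*)+o(1).
\]
(b) The Seeded Gen-GBH with hierarchies $\{\emptyset,\{s\}\}$ and shares $e_s$, $s=1,2$, satisfies $\Pow_i\ge F_i(t^*)-o(1)$, provided that $F_j(\rho_s/\log N)\to1$ uniformly over the other signals $j$ in the row ($s=1$) and the column ($s=2$).
\end{thm}

\begin{note}
Take $F_i$ uniform on $(0,ct^*)$. The power in (b) tends to one for $c\le1$, while the bound in (a) stays below one for every $c>1$. Hence $t^*$ is the exact threshold, including its constant. For $e_1=e_2=1/2$, it agrees to first order with the threshold $\frac b2\{\omega(\rho_1)+\omega(\rho_2)\}$ that the calculation before Definition \ref{d:eff} gives for the oracle two-way GBH. A monotone procedure that matches this oracle on single rows and single columns therefore cannot exceed its threshold on any of these patterns.
\end{note}

\subsection{Generalized Classification}

We now allow any pattern of nesting and crossing.

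\begin{thm}\label{t:region}
For non-negative numbers $(e_T)_{T\in\cT}$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some valid monotone procedure has efficiency at least $e_T$ at every $T\in\cT$.
\item[(ii)] $\sum_{T\in\cA}e_T\le1$ for every antichain $\cA\subseteq\cT$.
\item[(iii)] There are hierarchies $\cC_s$ and shares $c_s\ge0$ with $\sum_sc_s\le1$ such that $e_T=\sum_{s:\,T\in\cC_s}c_s$ for every $T$.
\end{enumerate}
Under (iii), the Seeded Gen-GBH satisfies (i). In contrast, there is a valid procedure, not required to be monotone, with efficiency at least one at every $T$.
\end{thm}

\begin{note}
The best common efficiency over a family of classifications is thus $1/w$, where $w$ is the size of its largest antichain. For $S$ crossed hierarchies with all their levels, it is $1/S$, whatever their depths. For all margins of an $S$-way table, it is $1/\binom{S}{\lfloor S/2\rfloor}$, by Sperner's theorem. For pairs of electrodes, each nested in a region, the two hierarchies alone allow $1/2$. Adding the classification by pairs of regions lowers this to $1/3$, and the remaining classifications then come free. Since $\emptyset$ can be added to every hierarchy, efficiency one for unstructured signals is always free.
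\end{note}

\begin{note}
In a balanced $S$-way table, the data-adaptive $S$-Way GBH of \citet{NS} uses the harmonic mean of Storey's estimates of the null proportions in the parent groups. In a scenario with $\theta\to0$, these estimates all tend to one. Its threshold is then of the same order $\theta n_T/N$ as that of BH, so its efficiency is zero at every $T\ne\emptyset$. The Seeded Gen-GBH raises this to the optimal $1/S$ at each of the $S$ classifications.
\end{note}

The next bound makes no assumption about efficiencies and involves no limit.

\begin{thm}\label{t:sum}
Let $S$ be the largest number of pairwise incomparable factors. For a signal set $H$ and $i\in H$ with $F_i$ concave, put
\[
\rho_T=\frac{|H\cap G_T(i)|}{n_T},\qquad
\bar\rho=2^S\sum_{T\in\cT}\rho_T,\qquad
\alpha'=\alpha+\frac1{4\sqrt{N\bar\rho}} .
\]
If $\bar\rho<1$, then every valid monotone procedure satisfies
\[
\Pow_i\le\alpha'+(1-\alpha')\,F_i\big(\omega(\alpha')\,\omega(\bar\rho)\big).
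\]
\end{thm}

The other signals may be arbitrarily strong, and their pattern may point to $i$ with certainty. The bound still depends on them only through the marginal proportions. The additive term of about $\alpha$ cannot be removed, since rejecting everything with probability $\alpha$ is valid and monotone.

\section{An example: signals in a submatrix}

Take an $n\times n$ layout and fix $0\le\beta<\xi<1$ and $r>0$. Choose $\lceil n^\xi\rceil$ rows and $\lceil n^\xi\rceil$ columns uniformly at random. Each cell of the resulting block is independently a signal with probability $n^{-\beta}$, and all other cells are null. The p-values are one-sided and come from independent normal statistics with variance one. The mean is zero for nulls and $\sqrt{2r\log n}$ for signals. Power is the probability that a uniformly chosen cell is rejected, given that it is a signal.

\begin{thm}\label{t:gauss}
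(a) If $r<1-\xi+\beta$, every valid monotone procedure has power at most $\alpha+o(1)$.

(b) If $r>1-\xi+\beta$, the power of the Seeded Gen-GBH tends to one.

(c) If $\xi-\beta>1/2$, there is a valid procedure whose power tends to one for every $r>\beta$.
\end{thm}

The overall signal proportion is of order $n^{-2(1-\xi)-\beta}$, so the threshold for BH is $r=2(1-\xi)+\beta$; see \citet{AC}. Monotone procedures therefore cover exactly half of the distance from BH to the procedure in (c). The case $\beta=0$, $\xi>1/2$ shows the cost most clearly. The block then consists entirely of signals, and row and column sums locate it exactly for every $r>0$. Yet for $r<1-\xi$, no valid monotone procedure has more asymptotic power than one that ignores the data.

\section{Conclusion}

Averaging over hierarchies was introduced as a simple way to keep weights valid. Among monotone procedures, it gives every attainable vector of efficiencies, and in two-way layouts it also gives the best threshold compatible with efficiencies that sum to one. An analyst who wants full efficiency at crossed classifications, or who wants to use interactions, must accept that stronger evidence elsewhere can cancel a discovery.

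The impossibility results assume validity only under independence, so they also apply to procedures that are valid under positive or arbitrary dependence. They are proved for balanced layouts. We have not determined the efficiency region for irregularly overlapping groups, or an exact analogue of Theorem \ref{t:mean} for three or more factors.

\appendix
\section{Proofs}

We abbreviate ``with probability tending to one'' to w.h.p.

\subsection{Proof of Theorem \ref{t:valid}}

Lowering p-values can only enlarge each BH list, and hence $Z$. Suppose that the allocation is increasing and that some p-values are lowered. A rejected hypothesis is then either a seed afterwards, or has a p-value no larger and a threshold no smaller than before. This proves monotonicity.

For $G\in\cG$ and an integer $r$ with $r_0\le r\le|G|$, let $V_{G,r}$ count the nulls in $G$ with p-value at most $\gamma r/(8d|G|)$. Put $v=\gamma r/(2d)$. Then $EV_{G,r}\le v/4$, so
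\[
\Pr(V_{G,r}\ge v)\le\exp\{-v+(\mathrm e-1)v/4\}\le\exp(-v/2)\le\frac{\gamma}{2MN}.
\]
With probability at least $1-\gamma/2$, every list kept therefore has a null fraction of at most $\gamma/(2d)$. The sizes of these lists sum to at most $d|Z|$. Hence the number $V_1$ of null seeds satisfies
\begin{equation}\label{e:seed}
\Pr(V_1>\gamma|Z|/2)\le\gamma/2,\qquad E\left[\frac{V_1}{|Z|\vee1}\right]\le\gamma .
\end{equation}

Let $V_2$ count the other rejected nulls, and let $X=V_2/(|Z|\vee1)$. If $Z$ is empty, then $V_2=0$ almost surely. Thus $\mathrm{FDP}\le V_1/(|Z|\vee1)+X/(1+X)$ almost surely.

Fix a null $i$ and condition on the other p-values. Since $Z$ is monotone, the event $\{i\notin Z\}$ is almost surely of the form $\{P_i>\tau\}$. On this event, raising $P_i$ to one changes no list that was kept and enlarges no list that was discarded. So $Z$ is constant on this event. As $\Pr(\tau<P_i\le t)\le t\Pr(P_i>\tau)$ for all $t\ge0$, summing over the nulls gives
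\[
EX\le\omega(\alpha-\gamma)\,E\left[\frac{\sum_{i\notin Z}a_i(Z)}{|Z|\vee1}\right]\le\omega(\alpha-\gamma).
\]
Jensen's inequality gives $E[X/(1+X)]\le\alpha-\gamma$. With \eqref{e:seed}, this proves validity. \qed

\medskip
For the tuning of the Seeded Gen-GBH, we record the following fact. For large $N$, for any group $G$, any $\theta\ge(\log N)^2/|G|$ and any $Y\subseteq G$,
\begin{equation}\label{e:in}
|Y|\ge\theta|G|/2\ \text{ and }\ \max_{j\in Y}P_j\le\theta/\log N\quad\Longrightarrow\quad Y\subseteq Z .
\end{equation}
Indeed, $|Y|\ge r_0$ because $r_0=O((\log N)^{3/2})$. Also, the $|Y|$th critical value in $G$ is at least $\gamma\theta/(16d)$, which exceeds $\theta/\log N$ for large $N$.

\subsection{Proof of Lemma \ref{l:hier}}

(a) Induction on the level in \eqref{e:credit} gives two facts. First, adding one element to $Z$ raises each $r_G$ and each $u_G$ by zero or one, and by zero if the element is outside $G$. Second,
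\begin{equation}\label{e:cons}
\sum_{G'\subseteq G}u_{G'}=|Z\cap G|-\min(r_G,\kappa),
\end{equation}
where the sum is over $G$ and its descendants. The first fact shows that \eqref{e:alloc} is increasing, since its denominators decrease as $Z$ grows. The second, applied at the coarsest level, shows that the total allocated is at most $|Z|$.

(b) Write $G=G_T(i)$. We may let $Y$ contain $i$ with probability $\theta$ as well and condition on $i\notin Y$ at the end, because that event has probability at least $1/2$. Compute \eqref{e:credit} with $Z=Y$, and put
\[
A_i=\sum_{T'\in\cC,\ T'\supseteq T}\frac{u_{G_{T'}(i)}}{n_{T'}} .
\]
By \eqref{e:cons}, $\sum_{j\in G}A_j\ge|Y|-\kappa$. By symmetry, $EA_i\ge\theta-\kappa/n_T=(1-o(1))\theta$.

Let $G'$ be $G$ or one of its descendants, and put $\lambda=\theta|G'|$. We claim that
\begin{equation}\label{e:dev}
E|u_{G'}-Eu_{G'}|\le\lambda\sqrt{2/\kappa}.
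\end{equation}
The Efron--Stein inequality and the first fact in (a) give $\mathrm{Var}(u_{G'})\le\lambda$. This proves \eqref{e:dev} when $\lambda\ge\kappa/2$. When $\lambda<\kappa/2$, put $X=|Y\cap G'|$. Since $r_{G'}\le X$, and $(y-c)_+\le y^2/(4c)$ for $c>0$,
\[
Eu_{G'}\le E(X-\kappa)_+\le\frac{\mathrm{Var}(X)}{4(\kappa-\lambda)}\le\frac{\lambda}{2\kappa}.
\]
The left side of \eqref{e:dev} is at most $2Eu_{G'}$, so the claim holds in this case too.

Summing over the levels gives $E|A_i-EA_i|\le|\cC|\theta\sqrt{2/\kappa}=o(\theta)$. Hence $A_i\ge(1-o_P(1))\theta$. Finally, $|G_{T'}(i)\setminus Y|=(1+o_P(1))(1-\theta)n_{T'}$ for each $T'\supseteq T$, since $n_{T'}\ge m\to\infty$. \qed

\subsection{Three lemmas for the impossibility results}

Fix a valid monotone procedure. Let $D\subset I$, $j\notin D$ and $p\in[0,1]$. Draw $\sigma$ uniformly from $\Gamma$. Set the p-values equal to $0$ on $\sigma D$ and to $p$ at $\sigma j$, and let the others be independent and uniform. Let $q(D,j,p)$ be the probability that $\sigma j$ is rejected, and put
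\[
Q(D,j,t)=\int_0^tq(D,j,p)\,dp .
\]
The function $q$ is non-increasing in $p$. By monotonicity and the averaging over $\Gamma$,
\begin{equation}\label{e:embed}
q(D',i,p)\le q(D,j,p)\quad\text{if }\sigma i=j\text{ and }\sigma D'\subseteq D\text{ for some }\sigma\in\Gamma .
\end{equation}

\begin{lemma}\label{l:budget}
Let $|D|=K\ge1$. For any levels $t_j\in[0,1]$, $j\notin D$, with sum $\tau$,
\[
\sum_{j\notin D}Q(D,j,t_j)\le\Big(\alpha+\frac1{4\sqrt K}\Big)(K+\tau).
\]
\end{lemma}

\begin{proof}
Let the signal set be $\sigma D$, with p-values zero. Let $X'$ count the $j\notin D$ with $P_{\sigma j}\le t_j$, and let $X$ count those among them for which $\sigma j$ is rejected. The left side is $EX$. There are at most $K$ true discoveries, so $\mathrm{FDP}\ge X/(K+X)\ge X/(K+X')$. Therefore
\[
X=\frac{X}{K+X'}\,\{(K+\tau)+(X'-\tau)\}\le(K+\tau)\,\mathrm{FDP}+(X'-\tau)_+ .
\]
Since $X'$ has mean $\tau$ and variance at most $\tau$, we have $E(X'-\tau)_+\le\sqrt\tau/2\le(K+\tau)/(4\sqrt K)$. Taking expectations proves the lemma.
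\end{proof}

Say that $j\notin D$ is \emph{$(T,k)$-supported} by $D$ if $D\cap G_T(j)$ contains $k$ indices that, together with $j$, have pairwise distinct labels at every factor outside $T$. If $T$ omits only one factor, this just means $|D\cap G_T(j)|\ge k$.

\begin{lemma}\label{l:support}
Suppose that the procedure has efficiency at least $e$ at $T$, where $0<e$, and let $0<x<eb$. Let $2(\log N)^2\le k\le n_T/2$ and $t=x\,\omega(k/n_T)\le1$. Assume that $k^2=o(m)$, or that $T$ omits only one factor. Then $Q(D,j,t)\ge(1-o(1))\,t$, uniformly over $D$ and $j$ such that $j$ is $(T,k)$-supported by $D$.
\end{lemma}

\begin{proof}
Choose $x'\in(x,eb)$ and $\eta\in(0,1/2)$ with $x'(1-\eta)/(1+\eta)\ge x$. Consider the $T$-scenario with $\theta=(1-\eta)k/n_T$ and $F$ the point mass at zero. Then $x'\omega(\theta)\ge t$. Let $Y$ be the set of signals other than $i$. The law of $(Y,i)$ is invariant under $\Gamma$, so the efficiency assumption gives $Eq(Y,i,t)\to1$.

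W.h.p., $|Y|\le k$. Also w.h.p., the members of $Y\cup\{i\}$ have distinct labels at every factor outside $T$. This is automatic if there is only one such factor. Otherwise, the expected number of coincidences is at most $|\cF|(k^2+k)/m\to0$. On these two events, a relabelling of the factors sends $i$ to $j$ and $Y$ into $D$. By \eqref{e:embed}, $q(D,j,t)\ge Eq(Y,i,t)-o(1)$, with an error that does not depend on $D$ or $j$. Finally, $Q(D,j,t)\ge t\,q(D,j,t)$.
\end{proof}

\begin{lemma}\label{l:power}
Let $i\in H$ with $F_i$ concave, and let $0<\alpha'<1$ and $t_0\ge0$. If $Q(H\setminus\{i\},i,t)\le\alpha't+(1-\alpha')t_0$ for all $t\in(0,1]$, then $\Pow_i\le\alpha'+(1-\alpha')F_i(t_0)$.
\end{lemma}

\begin{proof}
Lowering the p-values of the other signals to zero gives $\Pow_i\le\int q(H\setminus\{i\},i,p)\,dF_i(p)$. This integral and the claimed bound are both affine in $F_i$. A concave distribution function on $[0,1]$ is a mixture of the point mass at zero and uniform distributions on intervals $(0,t)$. For the point mass, the bound equals one. For the uniform distribution, the integral is $Q(H\setminus\{i\},i,t)/t$, which is at most $\alpha'+(1-\alpha')\min(1,t_0/t)$.
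\end{proof}

\subsection{Proof of Theorem \ref{t:mean}}

(a) We copy the row of $i$ into half of the rows, and its column into half of the columns. The efficiency assumptions then use up a known part of the error budget, and the remainder gives the bound.

Write $i=(g,h)$ and $H'=H\setminus\{i\}$. Let $C$ be the set of columns in which $H'$ meets row $g$, and $B$ the set of rows in which it meets column $h$. Then $|C|\sim\rho_1m_2$ and $|B|\sim\rho_2m_1$. Split the rows outside $B\cup\{g\}$ into sets $U,U'$, and the columns outside $C\cup\{h\}$ into sets $W,W'$. Make both splits as even as possible, with $|U|\le|U'|$ and $|W|\le|W'|$. Let $D_0$ be the union of the sets $\{g,g''\}\times\{h,h''\}$ over all $(g'',h'')\in H$ with $g''\ne g$ and $h''\ne h$. Put
\[
D=(U\times C)\cup(B\times W)\cup D_0,\qquad\Delta=N(\rho_1+\rho_2).
\]
Then $|D_0|\le4|H|=o(\Delta)$, and $K=|D|\sim\Delta/2\to\infty$.

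Let $j=(g',h')\in(U\times W)\setminus D$. There are $J\sim N/4$ such cells. Exchanging rows $g,g'$ and columns $h,h'$ sends $i$ to $j$. It sends the other signals of row $g$ into $U\times C$, those of column $h$ into $B\times W$, and the remaining signals into $D_0$. By \eqref{e:embed}, $Q(D,j,t)\ge Q(H',i,t)$. Give all these cells a common level $t\in(0,1]$.

Fix $\eta\in(0,1)$ and put $x_s=(1-\eta)e_sb$. Give the following levels to the cells outside $D$ in four further disjoint blocks, and level zero to all remaining cells.
\[
\begin{array}{c|c|l|c}
\text{Block}&\text{Support }(T,k)&\text{Level}&\text{Size of block}\\ \hline
U\times W'&(\{1\},|C|)&x_1\,\omega(|C|/m_2)\sim x_1\rho_1&\sim N/4\\
U'\times W&(\{2\},|B|)&x_2\,\omega(|B|/m_1)\sim x_2\rho_2&\sim N/4\\
B\times W'&(\{1\},|W|)&x_1\,\omega(|W|/m_2)\sim x_1&\sim N\rho_2/2\\
U'\times C&(\{2\},|U|)&x_2\,\omega(|U|/m_1)\sim x_2&\sim N\rho_1/2
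\end{array}
\]
All these levels are at most one, and the blocks meet $D$ only in $D_0$. So the levels in the four blocks sum to
\begin{align*}
\tau_0&=\frac N4(x_1\rho_1+x_2\rho_2)+\frac N2(x_1\rho_2+x_2\rho_1)+o(\Delta)\\
&=(x_1+x_2)\frac\Delta2-\frac N4(x_1\rho_1+x_2\rho_2)+o(\Delta)
=(1-\eta)\Big(bK-\frac{Nt^*}4\Big)+o(\Delta),
\end{align*}
where the last step uses $e_1+e_2=1$. Put $\alpha'=\alpha+1/(4\sqrt K)$. Lemmas \ref{l:budget} and \ref{l:support} give
\[
J\,Q(H',i,t)+(1-o(1))\tau_0\le\alpha'(K+\tau_0+Jt),
\]
where no error term depends on $t$. Since $\alpha=(1-\alpha)b$, it follows that
\[
J\{Q(H',i,t)-\alpha't\}\le(1-\alpha)(bK-\tau_0)+o(\Delta)\le(1-\alpha)\Big(\frac{Nt^*}4+\eta bK\Big)+o(\Delta).
\]
For large $N$, Lemma \ref{l:power} therefore applies with
\[
t_0=t^*+3\eta b(\rho_1+\rho_2)\le\Big(1+\frac{3\eta}{\min(e_1,e_2)}\Big)t^*.
\]
By concavity, $F_i(t_0)\le F_i(t^*)+3\eta/\min(e_1,e_2)$. As $\alpha'\to\alpha$ and $\eta$ is arbitrary, (a) follows.

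(b) Let $Y_s$ be the set of other signals in the row ($s=1$) or column ($s=2$) with p-value at most $\rho_s/\log N$. Markov's inequality gives $|Y_1|=(1-o_P(1))\rho_1m_2$ and $|Y_2|=(1-o_P(1))\rho_2m_1$. By \eqref{e:in}, $Y_1\cup Y_2\subseteq Z$ w.h.p. On this event, either $i$ is a seed or its threshold is at least
\[
\omega(\alpha-\gamma)\Big\{e_1\frac{|Y_1|-\kappa}{m_2}+e_2\frac{|Y_2|-\kappa}{m_1}\Big\}=(1-o_P(1))\,t^*.
\]
The claim follows because $F_i((1-\eta)t^*)\ge F_i(t^*)-\eta$ for every $\eta\in(0,1)$. \qed

\subsection{Proof of Theorem \ref{t:region}}

\emph{(i) implies (ii).} Let $\cA$ be a non-empty antichain. We may assume that $e_T>0$ for all $T\in\cA$. We construct a signal set in which each signal is counted once by every $T\in\cA$.

Put $k=\lceil2(\log N)^2\rceil$ and $K=k^{|\cA|}$, so that $K$ and $k^2$ are $o(m)$. To each $z\in\{1,\ldots,k\}^{\cA}$ attach an index $y(z)\in I$ as follows. Its label at factor $f$ is the tuple
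\[
(z_T:\ T\in\cA,\ f\notin T),
\]
encoded injectively as a number in $\{1,\ldots,K\}$. Every $T$ omits some factor, so $y$ is injective. Let $D$ be its image, which has $K$ elements.

Fix $T\in\cA$. Varying $z_T$ alone partitions $D$ into $K/k$ lines of $k$ points. Along a line, the labels at factors in $T$ are constant, and the labels at each factor outside $T$ are distinct. Two different lines differ in $z_{T'}$ for some $T'\ne T$. Since $\cA$ is an antichain, there is a factor in $T\setminus T'$, and the two lines have different labels there. Hence the lines lie in $K/k$ different $T$-groups.

Let $J_T$ consist of the members of these groups whose labels exceed $K$ at all factors outside $T$. Each is $(T,k)$-supported by $D$, and $|J_T|\sim Kn_T/k$. For an index in $J_T$, the set of factors with label at most $K$ is exactly $T$. So the sets $J_T$ are disjoint from one another and from $D$.

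Choose $0<x_T<e_Tb$. Give level $x_T\,\omega(k/n_T)$ to the members of $J_T$, and level zero to all other indices. The levels sum to $\tau\sim Kx$, where $x=\sum_{T\in\cA}x_T$. Lemmas \ref{l:budget} and \ref{l:support} give $(1-o(1))\tau\le(\alpha+o(1))(K+\tau)$. Thus $x\le\alpha(1+x)$, that is, $x\le b$. Letting $x_T\uparrow e_Tb$ proves (ii).

\medskip
\emph{(ii) implies (iii).} This is the usual weighted form of Dilworth's theorem. For a positive integer $w$, replace each $T$ by $\lfloor we_T\rfloor$ mutually incomparable copies, and order copies of different classifications by inclusion. By (ii), no antichain has more than $w$ elements. Result \ref{r:dil} gives a partition into at most $w$ chains, each containing at most one copy of any $T$. Giving each chain the share $1/w$ proves (iii) for the vector $(\lfloor we_T\rfloor/w)_T$. There are finitely many hierarchies, so the set of vectors satisfying (iii) is compact. Let $w\to\infty$.

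\medskip
\emph{(iii) implies (i).} In a $T$-scenario, let $Y$ be the set of signals in $G=G_T(i)$, other than $i$, with p-value at most $\theta/\log N$. It contains each member of $G\setminus\{i\}$ independently with probability $\theta F(\theta/\log N)\sim\theta$. By \eqref{e:in}, $Y\subseteq Z$ w.h.p. On this event, either $i$ is a seed or, by Lemma \ref{l:hier}, its threshold is at least
\[
\omega(\alpha-\gamma)\sum_{s:\,T\in\cC_s}c_s\,a_i^{\cC_s}(Y)\ge(e_Tb-o_P(1))\,\omega(\theta).
\]
So the Seeded Gen-GBH has efficiency at least $e_T$ at $T$.

\medskip
\emph{Without monotonicity.} Use the same seeds. For $Z\ne\emptyset$, let $\widehat G$ be a smallest group in $\cG$ that contains more than half of $Z$. Put $a_j(Z)=|Z|/|\widehat G\setminus Z|$ for $j\in\widehat G\setminus Z$, and $a_j(Z)=0$ in all other cases. The resulting procedure is valid by Theorem \ref{t:valid}.

In a $T$-scenario, keep $G$ and $Y$ as above and put $k=\theta n_T$. Both $|Y|$ and the total number of signals are $(1+o_P(1))k$. Apply \eqref{e:seed}, counting $i$ as a signal. Since $\gamma\to0$, we get $|Z\setminus Y|=o_P(k)$. So $G$ contains more than half of $Z$ w.h.p.

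Any other group $G'$ that meets $G$ and is no larger than $G$ is a $T'$-group with $T'\not\subseteq T$. Its members thus share a label at some factor outside $T$. The expected number of pairs in $Y$ that share such a label is at most $|\cF|k^2/m=o(k^2)$. Hence $\max_{G'}|Z\cap G'|=o_P(k)$. The same bound holds for groups disjoint from $G$. Therefore $\widehat G=G$ w.h.p. In that case, either $i$ is a seed or $a_i(Z)\ge|Y|/|G\setminus Y|=(1+o_P(1))\,\omega(\theta)$. \qed

\subsection{Proof of Theorem \ref{t:sum}}

We construct a small set that contains a copy of $H\setminus\{i\}$ around every index. For $j\in I$, let $\pi_f$ exchange the labels $i_f$ and $j_f$, and define
\[
(\sigma_jy)_f=\begin{cases}\pi_f(y_f)&\text{if }y_{f'}=i_{f'}\text{ for all }f'\prec f,\\ y_f&\text{otherwise.}\end{cases}
\]
On any downward closed set of factors, the labels of $\sigma_jy$ are a function of those of $y$. They also determine those of $y$, which can be recovered one at a time in an order compatible with $\prec$. Hence $\sigma_j\in\Gamma$. Clearly $\sigma_ji=j$.

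Fix $y\ne i$, and let $T$ be the largest downward closed set on which $y$ agrees with $i$. Then $T\in\cT$ and $y\in G_T(i)$. There are three cases for a factor $f$.
\begin{itemize}
\item If $f\in T$, then $(\sigma_jy)_f=j_f$.
\item If $f$ is minimal in $\cF\setminus T$, then $y_f\ne i_f$, so $(\sigma_jy)_f\in\{y_f,i_f\}$. There are at most $S$ such factors.
\item Otherwise, the downward closed set $\{f':f'\prec f\}$ is not contained in $T$. So $y$ differs from $i$ on it, and $(\sigma_jy)_f=y_f$.
\end{itemize}
As $j$ varies, $y$ therefore has at most $2^SN/n_T$ images. It follows that
\[
\Big|\bigcup_{j\in I}\sigma_j(H\setminus\{i\})\Big|\le\sum_{T\in\cT}|H\cap G_T(i)|\,\frac{2^SN}{n_T}=N\bar\rho .
\]
The right side is an integer less than $N$. Enlarge the union to a set $D$ of exactly this size. By \eqref{e:embed}, $Q(D,j,t)\ge Q(H\setminus\{i\},i,t)$ for every $j\notin D$. Apply Lemma \ref{l:budget} with all levels equal to $t$, and divide by $N(1-\bar\rho)$. This gives
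\[
Q(H\setminus\{i\},i,t)\le\alpha't+\alpha'\omega(\bar\rho).
\]
Lemma \ref{l:power} with $t_0=\omega(\alpha')\,\omega(\bar\rho)$ completes the proof. \qed

\subsection{Proof of Theorem \ref{t:gauss}}

Let $\bar\Phi$ be the standard normal survival function. The signals have the concave distribution function $F(t)=\bar\Phi(\bar\Phi^{-1}(t)-\sqrt{2r\log n})$. For $c\ge0$, $F(n^{-c+o(1)})$ tends to one if $r>c$, and to zero if $r<c$. Put $\theta=n^{\xi-\beta-1}$. Given that the chosen cell $i$ is a signal, its row and its column have signal proportions $(1+o_P(1))\theta$, and $|H|/N=o_P(\theta)$.

(a) The conditional law of $(H,i)$ is invariant under $\Gamma$, so the power is the expectation of $\Pow_i$. In Theorem \ref{t:sum}, $\bar\rho=(8+o_P(1))\theta$ and $\alpha'\to\alpha$. The bound there is thus $\alpha+o_P(1)$, and bounded convergence gives the claim.

(b) Here $F(\theta/\log N)\to1$. Applying \eqref{e:in} to the row of $i$ shows that $i$ is a seed w.h.p.

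(c) We use sample splitting in the manner of \citet{IH}. Assign the cells to two folds by independent fair coins. Select the rows and columns in which the first-fold statistics have a sum above $2\sqrt{n\log n}$. Apply BH at level $\alpha/2$ to the second-fold cells that lie in both a selected row and a selected column. Repeat with the folds exchanged, and report both lists. Given the folds and the data used for selection, each list has FDR at most $\alpha/2$. The FDP of the union is at most the sum of the two FDPs, so the procedure is valid.

Each of the $4n$ noise sums exceeds $2\sqrt{n\log n}$ in absolute value with probability at most $2n^{-2}$. By Chernoff's bound, w.h.p.\ every row and column of the block has at least $n^{\xi-\beta}/4$ signals in each fold. Since $\xi-\beta>1/2$, both selections equal the block w.h.p. Within each fold of the block, the signal proportion is $(1+o_P(1))n^{-\beta}$. For $r>\beta$, we have $F(\alpha n^{-\beta}/4)\to1$. So w.h.p.\ each BH list contains every cell of its fold of the block with p-value at most $\alpha n^{-\beta}/4$, and the power tends to one. \qed

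\end{document}
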